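\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Global Convergence of a Block Coordinate Descent Method\\ for Range-Limited Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block coordinate descent is a fast method for the rank-constrained formulation of sensor network localization (SNL), but on networks with a short radio range it is only known to reach a stationary point. We prove that it finds the true positions from every initial point, without raising the rank, if each sensor minimizes its own subproblem globally. The result holds in every dimension $d\ge2$ for sufficiently dense networks on a star-shaped region, with anchors only along the boundary and with edge weights that decay with distance. For a radio range $\rho$, we show that at every configuration the decreases available to the individual sensors add up to at least a constant times $\rho^3$ times the objective value. Hence the true configuration is the only Nash equilibrium, and the method converges linearly, at a rate per sweep that does not depend on the number of sensors. The fraction of anchors may tend to zero. The same conclusions hold for the unweighted objective function on random range-limited networks, which for fixed $\rho$ need only logarithmic degree, and they are stable under measurement errors. The proof combines a discrete scaling identity with the geometric rigidity estimate of nonlinear elasticity.
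\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
In sensor network localization (SNL), $N=m+n$ nodes lie at positions $z_1,\dots,z_N\in\R^d$. The positions of the $m$ sensors are unknown, those of the $n$ anchors are known, and the distance $d_{ij}=|z_i-z_j|$ is measured for each pair $ij$ in a set $E$. A standard way to estimate the sensor positions is to solve
\begin{equation}\label{prob}
\min_{X=(x_1,\dots,x_m)\in\R^{d\times m}}\ f(X):=\frac12\sum_{ij\in E}w_{ij}\bigl(|x_i-x_j|^2-d_{ij}^2\bigr)^2,
\end{equation}
where $w_{ij}\ge0$ are weights and $x_k=z_k$ for every anchor $k$. Problem~\eqref{prob} is the factorized form of a quadratic semidefinite programming (SDP) problem whose matrix variable is constrained to have rank at most $d$.

SNL is NP-hard in general \cite{AGY}. Dropping the rank constraint gives a convex problem \cite{BY}, which is exact for uniquely localizable networks \cite{SY} but expensive for large ones. Nishijima and Nakata \cite{NN} kept the rank constraint, split $X$ into two factors, and applied block coordinate descent with one block for each sensor and factor. They proved that every accumulation point is stationary. On a two-sensor example, they observed that the outcome depends on the initial point and was always correct when they started inside the convex hull of the anchors. Other sensor-by-sensor methods were proposed by Costa \textit{et al.} \cite{CPH}, who also used weights that decay with distance, and by Shi \textit{et al.} \cite{SHCJ}. These studies leave open when such a method finds the true positions. The familiar obstacle is a fold, across which part of the network is reflected \cite{PBDT}.

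Recent work on this question studies the landscape of $f$. Song \textit{et al.} \cite{Song} and Criscitiello \textit{et al.} \cite{CMRB} found nonglobal local minimizers even when all distances are known, and the latter authors proved that these disappear if the rank is raised sufficiently. Criscitiello \cite{Cri} reduced the required rank to $2(d+1)$, and Yan and Zhao \cite{YZ} reduced it to $d+1$. However, these theorems concern the complete graph, give up the rank constraint, and provide no convergence rate. Xu \textit{et al.} \cite{Xu1,Xu2} viewed SNL as a potential game and studied the equilibrium given by the true positions, its identification by duality, and its stability under noise. Rigidity of the network alone does not exclude other equilibria, as Remark~\ref{rem:bad} below shows. Khan \textit{et al.} \cite{KKM} obtained convergence from every initial point for sensors in the convex hull of the anchors, but their method iterates a linear system of barycentric equations instead of minimizing $f$.

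In this paper, we prove a global convergence theorem for problem~\eqref{prob} at rank $d$ on range-limited networks. The anchors surround the sensors, and a typical sensor is of the order of $1/\rho$ hops from the nearest anchor, where $\rho$ is the radio range. First, we bound the objective value by the total decrease that the sensors can achieve one at a time (Theorem~\ref{thm:main}). Second, we deduce that block coordinate descent with exact subproblems converges linearly to the true positions from every initial point (Corollary~\ref{cor:conv}). Third, we extend these results to unweighted and sparse random networks (Theorem~\ref{thm:sparse}). Finally, we treat measurement errors (Theorem~\ref{thm:noise}). The networks of Theorem~\ref{thm:main} could also be localized by trilateration or by SDP. What we show is that local descent on the nonconvex problem itself cannot be trapped. To our knowledge, this was not known for range-limited networks, either at rank $d$ or after a bounded increase of the rank.

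Section~\ref{sec:method} describes the method and proves the main theorem. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:concl} discusses limitations and open questions.

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. We put $H(g):=|g|^2+|g|^4$, so that $H(g+g')\le8H(g)+8H(g')$.
\item We write $z_{ij}:=z_i-z_j$, $x_{ij}:=x_i-x_j$, and $r_{ij}:=|x_{ij}|^2-|z_{ij}|^2$. A sum over $i,j$ runs over ordered pairs. For $U\subseteq\R^d$, ``$i\in U$'' means $z_i\in U$.
\item An isometry is a map $Tz=Rz+v$ with $R\in O(d)$, and $R$ is its linear part. Cubes are parallel to the axes, $4B$ is the cube $B$ enlarged four times about its center, and $B_b^s:=b+[-s,s]^d$.
\item $c$ and $C$ are positive constants that may change from line to line.
\end{itemize}

\section{Method and analyses}\label{sec:method}
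\subsection{The method}
Let $E$ consist of the pairs with $d_{ij}<\rho$ that contain a sensor. Fix once and for all a nonincreasing $C^2$ function $\eta$ with $\eta=1$ on $[0,1/2]$ and $\eta=0$ on $[1,\infty)$. For a parameter $L\ge2$, we use the weights
\begin{equation}\label{weights}
w_{ij}=J_{ij}:=J(z_{ij}/\rho),\qquad J(z):=\frac{\eta(|z|^2)}{(1+L^2|z|^2)^{d+2}}.
\end{equation}
They depend only on the measured distances. Given $X$, the subproblem of sensor $i$ is to minimize
\[
\Phi_i(y):=\frac12\sum_{j:\,ij\in E}w_{ij}\bigl(|y-x_j|^2-d_{ij}^2\bigr)^2 .
\]

\begin{definition}\label{def:gap}
The \emph{gap} of sensor $i$ is $G_i(X):=\Phi_i(x_i)-\min_y\Phi_i(y)$, and $G(X):=\sum_{i=1}^mG_i(X)$. We call $X$ a \emph{Nash equilibrium} if $G(X)=0$.
\end{definition}

For the multiconvex function in \cite{NN}, Nash equilibria coincide with stationary points. Here $\Phi_i$ is a quartic that need not be convex, so the Nash condition is stronger than stationarity. Our analysis uses this difference.

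\begin{algorithm}[ht]
\caption{Block coordinate descent for problem~\eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\Require any initial point $X^{(0)}\in\R^{d\times m}$
\For{$p=0,1,2,\dots$}
\State Choose a sensor $i$ uniformly at random, or choose one with the largest $G_i(X^{(p)})$.
\State Obtain $X^{(p+1)}$ by replacing $x_i$ with a global minimizer of $\Phi_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The subproblem is the squared-range least squares problem of Beck \textit{et al.} \cite{BSL}, and we recall its solution. Translate the neighbors so that $\sum_jw_{ij}x_j=0$. Let $\bar w=\sum_jw_{ij}>0$, $\beta_j=|x_j|^2-d_{ij}^2$, $\bar\beta=\sum_jw_{ij}\beta_j/\bar w$, $A=2\sum_jw_{ij}x_jx_j^\top$, and $v=\sum_jw_{ij}\beta_jx_j$. If
\[
(A+sI)y=v,\qquad s=\bar w(|y|^2+\bar\beta),\qquad A+sI\succeq0,
\]
then $\Phi_i(y')-\Phi_i(y)=(y'-y)^\top(A+sI)(y'-y)+\frac{\bar w}2(|y'|^2-|y|^2)^2\ge0$ for all $y'$. The value $s$ is the root of the increasing function $s-\bar w(|(A+sI)^{-1}v|^2+\bar\beta)$ on $s>-\lambda_{\min}(A)$. If there is no root, then $s=-\lambda_{\min}(A)$, and a kernel vector of $A+sI$ is added to the least-norm solution. Thus an update requires one pass over the neighbors, a $d\times d$ eigenvalue problem, and a monotone scalar equation.

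\subsection{Analyses of the method}\label{subsec:analysis}
We begin with the assumption on the network.

\begin{assumption}\label{asm}
We have $d\ge2$, the nodes lie in $[0,1)^d$, and the following hold.
\begin{enumerate}[(a)]
\item There is a set $\Omega\subseteq[\rho,1-\rho]^d$ that is star-shaped with respect to every point of a closed ball of radius $a$. The nodes in $\Omega$ are sensors, and the others are anchors.
\item The cube $[0,1)^d$ can be partitioned into measurable cells $Q_1,\dots,Q_N$ of volume $1/N$ such that $|z-z_i|\le\delta$ for all $z\in Q_i$.
\end{enumerate}
\end{assumption}

Only the anchors within distance $\rho$ of $\Omega$ appear in problem~\eqref{prob}, so the others need not exist physically. Part~(b) says that the nodes are spread evenly at the scale $\delta$.

\begin{theorem}\label{thm:main}
There is $L_0=L_0(d)$ with the following property. For $L\ge L_0$ and $a>0$, there are $c,C>0$, depending only on $d$, $L$, and $a$, such that if Assumption~\ref{asm} holds with $\rho\le a/(6\sqrt d)$ and $\delta\le c\rho^2$, then every $X\in\R^{d\times m}$ satisfies
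\begin{equation}\label{main}
G(X)\ge c\rho^3f(X),\qquad \sum_{i=1}^m|x_i-z_i|^2\le\frac{C}{N\rho^{d+5}}\,f(X).
\end{equation}
In particular, the true configuration is the only Nash equilibrium.
\end{theorem}

\begin{corollary}\label{cor:conv}
Under the conditions of Theorem~\ref{thm:main}, for every initial point, Algorithm~\ref{alg} satisfies
\[
\mathbb{E}f(X^{(p)})\le(1-c\rho^3/m)^p\,f(X^{(0)}),
\]
and $X^{(p)}$ converges almost surely to the true configuration. With the greedy rule, both statements hold deterministically.
\end{corollary}
\begin{proof}
Updating sensor $i$ lowers $f$ by $G_i$. The mean of the gaps is $G/m$, and their maximum is at least $G/m$. This gives the bound. Because $f(X^{(p)})$ is nonincreasing, it tends to zero almost surely, and the second inequality in \eqref{main} gives convergence of the positions.
\end{proof}

Hence $O(\rho^{-3}\log(1/\epsilon))$ sweeps of $m$ updates reduce $f$ by a factor $\epsilon$. If the nodes are independent and uniform, then with probability tending to one, Assumption~\ref{asm}(b) holds with $\delta=C(\log N)^{3/4}N^{-1/2}$ for $d=2$ and $\delta=C(\log N/N)^{1/d}$ for $d\ge3$ \cite{GTS}. We may therefore take $\Omega=[\rho,1-\rho]^d$ and $\rho=CN^{-1/(2d)}(\log N)^{3/8}$. The anchors and the sensors adjacent to them then form a fraction $O(\rho)\to0$ of the nodes.

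We prove Theorem~\ref{thm:main} by estimating the derivative of $f$ under a dilation in two ways. Lemma~\ref{lem:pos} shows that it is at least a constant times $f$. Lemmas~\ref{lem:frames}--\ref{lem:local} allow us to bound it from above by the gaps.

\paragraph{Normalization.}
Add all nonzero integer translates of the nodes as further anchors, with the translated cells. They are at distance at least $\rho$ from $\Omega$, so $f$ and $G$ do not change, and the cells now partition $\R^d$. Move the origin to the center of the ball in Assumption~\ref{asm}(a), and divide all lengths by $\rho$. Both $f$ and $G$ are multiplied by $\rho^{-4}$. Put
\[
D:=1/\rho,\qquad \nu:=N\rho^d,\qquad \varepsilon:=\delta/\rho,\qquad \ell:=1/L .
\]
The range is now $1$, each cell has volume $1/\nu$ and lies within distance $\varepsilon$ of its node, and $\Omega\subseteq[-D,D]^d$. Moreover, $aD\ge6\sqrt d$, and hence $D\ge12$. The condition $\delta\le c\rho^2$ allows us to take $\varepsilon D$ as small as we wish in terms of $d,L,a$. We also have
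\begin{equation}\label{cone}
z\notin\Omega,\quad \beta>0,\quad |y-(1+\beta)z|\le\beta aD\quad\Longrightarrow\quad y\notin\Omega,
\end{equation}
because $z$ lies on a segment from $y$ to a point of the ball of radius $aD$ about the origin. Define
\[
\cE(B):=\sum_{i,j\in B,\ |z_{ij}|\le\ell}r_{ij}^2,\qquad \cE:=\cE(\R^d).
\]
Since $r_{ij}=0$ for two anchors, $\cE$ is finite and $f=\frac14\sum_{i,j}J(z_{ij})r_{ij}^2$.

In Lemmas~\ref{lem:sample} and~\ref{lem:rigid} and in the proof of Lemma~\ref{lem:pos}, the constants depend only on $d$.

\begin{lemma}\label{lem:sample}
Let $U$ be a ball or a cube of diameter $s\ge C\varepsilon$. Then $U$ contains between $c\nu s^d$ and $C\nu s^d$ nodes, and $\sum_{i\in U}|A(z_i)|^q\ge c\nu s^d\sup_U|A|^q$ for every affine map $A$ and $q\in\{2,4\}$.
\end{lemma}
\begin{proof}
The cells of the nodes in $U$ lie within distance $\varepsilon$ of $U$ and cover the points of $U$ farther than $\varepsilon$ from its boundary. This gives the count. The Lipschitz constant of $A$ is at most $Cs^{-1}\sup_U|A|$, so $|A|\ge\frac12\sup_U|A|$ on a ball of radius $cs$ in $U$. Apply the count to that ball.
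\end{proof}

We use this lemma together with the equivalence of norms on affine maps. We also need two known results. The first is \cite[Lemma~5.4]{Tu}: if $Y,Z\in\R^{k\times d}$ and the smallest singular value $\sigma_d(Z)$ is positive, then
\begin{equation}\label{procrustes}
\min_{R\in O(d)}|Y-ZR|^2\le\frac{|YY^\top-ZZ^\top|^2}{2(\sqrt2-1)\sigma_d(Z)^2}.
\end{equation}
The second is the geometric rigidity estimate of Friesecke \textit{et al.} \cite[Theorem~3.1]{FJM}; see \cite[Section~2.4]{CS} for $q\ne2$. For a cube $B$, a Lipschitz map $u:B\to\R^d$, and $1<q<\infty$, there is $R\in SO(d)$ with
\begin{equation}\label{FJM}
\int_B|\nabla u-R|^q\le C(d,q)\int_B\dist(\nabla u,SO(d))^q .
\end{equation}
Distances do not detect reflections, so we combine \eqref{FJM} with an isoperimetric bound on the reflected region. Similar combinations are used for multiwell energies \cite{ADLP}.

\begin{lemma}\label{lem:rigid}
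For every cube $B$ of side $s\ge\ell$, there is an isometry $T$ with linear part $R$ such that
\begin{align}
\nu\ell^d\sum_{i\in B}\bigl(s^2|x_i-Tz_i|^2+|x_i-Tz_i|^4\bigr)&\le C(s/\ell)^5\,\cE(4B),\label{rig1}\\
\ell^2\sum_{i,j\in B,\ |z_{ij}|\le\ell}|x_{ij}-Rz_{ij}|^2&\le C(s/\ell)\,\cE(4B).\label{rig2}
\end{align}
\end{lemma}
\begin{proof}
Both inequalities are invariant under a change of the unit of length, so in this proof we take $\ell=2\sqrt d$. Let $B'\supseteq B$ be a cube with integer vertices and side at most $s+2$, and let $\Gamma=B'\cap\Z^d$. For $b\in\Gamma$, the cube $B_b^1$ has diameter $\ell$ and lies in $4B$. Put $e_b=\nu^{-2}\sum_{i,j\in B_b^1}r_{ij}^2$ and $e=\sum_{b\in\Gamma}e_b$. Then $\nu^2e\le C\cE(4B)$.

\emph{Step 1: local isometries.} We find isometries $S_b$, with linear parts $P_b$, such that
\begin{equation}\label{loc}
\sum_{i\in B_b^1}H(x_i-S_bz_i)\le C\nu e_b .
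\end{equation}
Translate the points $x_i$ and $z_i$ with $i\in B_b^1$ so that each family has mean zero, and let them be the rows of $Y$ and $Z$. The matrix $YY^\top-ZZ^\top$ is obtained from $(-r_{ij}/2)$ by centering its rows and columns, so its squared norm is at most $\nu^2e_b$. Lemma~\ref{lem:sample} gives $\sigma_d(Z)^2\ge c\nu$. By \eqref{procrustes}, there is $P_b\in O(d)$ such that $g_i=x_i-P_bz_i$ satisfies $\sum|g_i|^2\le C\nu e_b$.

If $|x_i|\le2\ell$, then $|g_i|^4\le C|g_i|^2$. Otherwise, the mean of $r_{ij}$ over $j\in B_b^1$ is at least $|x_i|^2-\ell^2\ge|g_i|^2/3$, so $|g_i|^4\le C\nu^{-1}\sum_jr_{ij}^2$. This proves \eqref{loc}.

\emph{Step 2: interpolation.} If $b,b'\in\Gamma$ are vertices of a common unit lattice cube, then that cube lies in $B_b^1\cap B_{b'}^1$. Thus \eqref{loc} and Lemma~\ref{lem:sample} give
\begin{equation}\label{adj}
\sup_{z\in B_b^1}H(S_bz-S_{b'}z)+H(P_b-P_{b'})\le C(e_b+e_{b'}).
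\end{equation}
Let $u(z)=\sum_{b\in\Gamma}\zeta_b(z)S_bz$ on $B'$, where the $\zeta_b$ are the multilinear hat functions of the lattice. Since $\sum\zeta_b=1$, on each unit lattice cube $U\subseteq B'$ and for each vertex $b$ of $U$,
\begin{equation}\label{interp}
H(u-S_b)+H(\nabla u-P_b)\le C\sum_{b'\text{ a vertex of }U}e_{b'} .
\end{equation}

\emph{Step 3: orientation.} Reflecting all $x_i$ if necessary, we may assume that $\det P_b=1$ for at least half of $\Gamma$. If two lattice neighbors have opposite determinants, then $|P_b-P_{b'}|\ge2$. By \eqref{adj}, there are at most $Ce$ such lattice edges. Join each ordered pair of points of $\Gamma$ by the path that corrects the coordinates in order. Each lattice edge lies on at most $Cs^{d+1}$ paths, and a path whose ends have opposite determinants uses one of the edges just counted. Hence at most $Cse$ points of $\Gamma$ have $\det P_b=-1$. With \eqref{interp}, this gives
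\[
\int_{B'}H\bigl(\dist(\nabla u,SO(d))\bigr)\le Cse .
\]

\emph{Step 4: a single isometry.} Let $\mu$ be the mean of the last integrand. Let $R$ and $R'$ be given by \eqref{FJM} for $q=2$ and $q=4$. Then $|R-R'|\le C\min\{1,\mu^{1/2}+\mu^{1/4}\}$, so $|R-R'|^4\le C\mu$. Therefore $\int_{B'}H(\nabla u-R)\le Cse$. Choose $T$ with linear part $R$ so that $u-T$ has mean zero. The Poincar\'e inequalities in $L^2$ and $L^4$ give $\int_{B'}(s^2|u-T|^2+|u-T|^4)\le Cs^5e$. By \eqref{interp} and the equivalence of norms,
\[
\sum_{b\in\Gamma}\sup_{B_b^1}\bigl(s^2|S_b-T|^2+|S_b-T|^4\bigr)\le Cs^5e,\qquad \sum_{b\in\Gamma}|P_b-R|^2\le Cse .
\]
The first bound and \eqref{loc} give \eqref{rig1}. For \eqref{rig2}, choose $b,b'\in\Gamma$ with $i\in B_b^1$ and $j\in B_{b'}^1$, and write
\[
x_{ij}-Rz_{ij}=(x_i-S_bz_i)-(x_j-S_{b'}z_j)+(S_b-S_{b'})z_j+(P_b-R)z_{ij}.
\]
Each node has at most $C\nu$ partners, and $|b-b'|\le C$. By \eqref{loc} and \eqref{adj}, the squares of the first three terms sum to at most $C\nu^2e$. The squares of the last term sum to at most $C\nu^2se$.
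\end{proof}

The next lemma explains the choice of weights. Let $K(z):=(2d+4)J(z)+z\cdot\nabla J(z)$.

\begin{lemma}\label{lem:pos}
If $L\ge L_0(d)$, then $\sum_{i,j}K(z_{ij})r_{ij}^2\ge c\,\cE$ and $c\,\cE\le f\le CL^{d+5}\cE$.
\end{lemma}
\begin{proof}
Apply \eqref{rig1} to $B_b^2$ with $b\in\Z^d$, and put $g_i=x_i-Tz_i$. For $i,j\in B_b^2$,
\[
r_{ij}^2=\bigl(2Rz_{ij}\cdot(g_i-g_j)+|g_i-g_j|^2\bigr)^2\le C\bigl(H(g_i)+H(g_j)\bigr).
\]
Thus $\sum_{i,j\in B_b^2}r_{ij}^2\le CL^{d+5}\cE(4B_b^2)$. Summing over $b$ gives $\sum_{|z_{ij}|<1}r_{ij}^2\le CL^{d+5}\cE$. The bounds on $f$ follow, because $J\le1$ everywhere and $J(z)\ge2^{-d-2}$ for $|z|\le\ell$. With $t=|z|^2$, we compute
\[
K(z)=\frac{(2d+4)\,\eta(t)}{(1+L^2t)^{d+3}}+\frac{2t\,\eta'(t)}{(1+L^2t)^{d+2}}\ \ge\ c\,\mathbf 1_{|z|\le\ell}-CL^{-2d-4}\,\mathbf 1_{|z|<1}.
\]
Hence $\sum K(z_{ij})r_{ij}^2\ge(c-CL^{1-d})\cE$, and $L^{1-d}\to0$ because $d\ge2$.
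\end{proof}

From now on, $L\ge L_0$ is fixed and the constants may depend on $d,L,a$. For $b\in\Z^d$, let $\chi_b$ be the tensor-product cubic B-spline centered at $b$. It is nonnegative, of class $C^2$, and supported in $B_b^2$, and
\begin{equation}\label{spline}
\sum_b\chi_b(z)=1,\qquad\sum_b\chi_b(z)\,b=z,\qquad\sum_bb\cdot\nabla\chi_b(z)=d .
\end{equation}
Next, we attach a local frame to each $b$.

\begin{lemma}\label{lem:frames}
There are isometries $T_b$ $(b\in\Z^d)$, with linear parts $R_b$, such that $T_b$ is the identity whenever $B_b^3$ contains an anchor and the quantities
\[
g_i^b:=x_i-T_bz_i,\qquad M_b:=\sum_{i\in B_b^5}H(g_i^b),\qquad v_i:=x_i-\sum_b\chi_b(z_i)R_bb
\]
satisfy $v_i=0$ for every anchor and
\begin{equation}\label{frames}
\nu\sum_bM_b\le C\cE,\qquad \nu\sum_i\bigl(|x_i-z_i|^q+|v_i|^q\bigr)\le CD^{q+1}\cE\quad(q=2,4).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{rig1}, some isometry $T$ satisfies $\nu\sum_{i\in B_b^5}H(x_i-Tz_i)\le C\cE(4B_b^5)$. If $B_b^3$ contains no anchor, take $T_b=T$. Suppose that it contains an anchor $k$. We check that the identity satisfies the same bound.

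This is trivial if $B_b^5$ contains no sensor. Otherwise, $aD\le|z_k|\le2\sqrt dD$. By \eqref{cone} with $\beta=1/|z_k|$, the cube $B_b^5$ contains a ball of radius $a/(2\sqrt d)$ in which every node is an anchor. There $x_i=z_i$, so Lemma~\ref{lem:sample} gives $\sum_{i\in B_b^5}H(z_i-Tz_i)\le C\sum_{i\in B_b^5}H(x_i-Tz_i)$, as required. Summing over $b$ proves the first inequality in \eqref{frames}. For an anchor $i$, \eqref{spline} gives $v_i=0$.

Now apply Lemma~\ref{lem:rigid} to $B=[-2D,2D]^d$, and call the resulting isometry and its linear part $T$ and $R$. Every node in $[3D/2,2D]^d$ is an anchor. Hence \eqref{rig1} and Lemma~\ref{lem:sample} give
\[
\nu^2D^d\sup_{z\in B}|z-Tz|^q\le CD^{q+1}\cE\qquad(q=2,4).
\]
Together with \eqref{rig1}, this proves the bound on $x_i-z_i$. It also gives $\nu^2D^d|R-I|^2\le CD\cE$.

Let $\Gamma$ be the set of $b$ such that $B_b^2$ contains a sensor, so $\#\Gamma\le CD^d$. The balls $U_b$ of diameter $\ell$ centered at $b\in\Gamma$ are disjoint and lie in $B$. We have $(R_b-R)z_{ij}=(x_{ij}-Rz_{ij})-(g_i^b-g_j^b)$. Applying Lemma~\ref{lem:sample} for each fixed $j$ gives
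\[
c\nu^2|R_b-R|^2\le\sum_{i,j\in U_b}|(R_b-R)z_{ij}|^2\le2\sum_{i,j\in U_b}|x_{ij}-Rz_{ij}|^2+C\nu M_b .
\]
By \eqref{rig2}, it follows that $\nu^2\sum_{b\in\Gamma}|R_b-I|^2\le CD\cE$. For a sensor $i$,
\[
v_i=x_i-z_i-\sum_{b\in\Gamma}\chi_b(z_i)(R_b-I)b .
\]
Since $|b|\le CD$ on $\Gamma$, $|R_b-I|\le C$, and $\sum_i\chi_b(z_i)\le C\nu$, the bound on $v_i$ follows.
\end{proof}

We now let the true position of a sensor vary. Define
\[
W(z,x):=\tfrac12J(z)\bigl(|x|^2-|z|^2\bigr)^2,\qquad \Phi(z,y):=\sum_jW(z-z_j,\,y-x_j).
\]
Thus $\Phi(z,\cdot)$ is the subproblem of a fictitious sensor whose true position is $z$. For an actual sensor, $\Phi(z_i,y)=\Phi_i(y)+\frac12|y-x_i|^4$, and therefore
\begin{equation}\label{nash}
\Phi(z_i,x_i)\le\min_y\Phi(z_i,y)+G_i .
\end{equation}
Put $\Theta_b(z,g):=\chi_b(z)\Phi(z,T_bz+g)$ and $\theta_b(z):=\min_g\Theta_b(z,g)$. The minimizing $g$ may jump as $z$ varies, but the minimum value is semiconcave.

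\begin{lemma}\label{lem:semi}
The following hold.
\begin{enumerate}[\rm(i)]
\item $|\nabla_z^2\Theta_b(z,g)|\le C(\nu H(g)+M_b)$ for all $z$ and $g$.
\item Let $z\in B_b^2$. If $y$ minimizes $\Phi(z,\cdot)$, or if $z=z_i$ for a sensor $i$ and $y$ minimizes $\Phi_i$, then $\nu H(y-T_bz)\le CM_b$.
\item $CM_b|z|^2-\theta_b(z)$ is convex on $\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $b$. For $z\in B^2$, only nodes $j\in B^3$ contribute to
\[
\Phi(z,Tz+g)=\frac12\sum_jJ(z-z_j)\bigl(2R(z-z_j)\cdot(g-g_j)+|g-g_j|^2\bigr)^2 .
\]
Each term and its first two derivatives in $z$ are bounded by $CH(g-g_j)$. This proves (i) and shows that $\Phi(z,Tz)\le CM$.

The squared bracket is at least $\frac12(2R(z-z_j)\cdot g+|g|^2)^2-C(H(g_j)+|g|^2|g_j|^2)$. Keep only the nodes in a ball of radius $\ell/4$ whose center is at distance $\ell/2$ from $z$. They satisfy $z_j\ne z$ and $J(z-z_j)\ge c$. Lemma~\ref{lem:sample} applies to the affine function $z'\mapsto2R(z-z')\cdot g+|g|^2$. Hence these nodes contribute at least
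\[
c\nu H(g)-CM-C|g|^2\sqrt{\nu M}\ \ge\ \tfrac c2\,\nu H(g)-C'M .
\]
In particular, the minima exist. Comparison with $g=0$ proves both cases of (ii). Consequently, $\theta$ is the minimum of the functions $\Theta(\cdot,g)$ over $\nu H(g)\le CM$. Their Hessians are bounded by $CM$, which proves (iii).
\end{proof}

A one-sided bound on second derivatives is enough to compare sums over nodes with integrals.

\begin{lemma}\label{lem:quad}
Suppose that $u:\R^d\to\R$ vanishes outside $B_b^2$ and that $u(z)+M|z|^2$ is convex, where $M\ge0$. Let $\tau\in\R^d$ with $\varepsilon\le t:=|\tau|\le1$, and put $\partial_\tau u(z):=u(z)-u(z-\tau)$. For every set $\mathcal I$ of nodes,
\[
\Bigl|\sum_{i\in\mathcal I}\partial_\tau u(z_i)-\nu\int_{\bigcup_{i\in\mathcal I}Q_i}\partial_\tau u\Bigr|\le C\nu M\varepsilon t .
\]
\end{lemma}
\begin{proof}
Let $s=4\sqrt d\,t$, let $e_1,\dots,e_d$ be the standard basis, and put
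\[
\Lambda(z):=\sum_{l=1}^d\bigl(u(z+se_l)+u(z-se_l)-2u(z)\bigr)+2dMs^2 .
\]
Fix $z\in Q_i$. Subtract from $u+M|\cdot|^2$ a supporting affine function at $z$, and call the result $\psi$. It is convex and nonnegative, and its values at the $2d$ points $z\pm se_l$ add up to $\Lambda(z)$. The convex hull of these points contains the ball of radius $4t$ about $z$, so $0\le\psi\le\Lambda(z)$ on that ball. Hence $\psi$ has Lipschitz constant at most $\Lambda(z)/(2t)$ on the ball of radius $2t$, which contains $z$, $z_i$, $z-\tau$, and $z_i-\tau$. Therefore
\[
|\partial_\tau u(z_i)-\partial_\tau u(z)|\le\varepsilon\Lambda(z)/t+2M\varepsilon t .
\]
The left side vanishes for $z$ outside $B_b^{2+4\sqrt d}$. The second differences of $u$ integrate to zero over this cube, so the integral of $\Lambda$ over it is at most $CMt^2$. Integrating and multiplying by $\nu$ proves the claim.
\end{proof}

The following lemma is the step that needs global minimization of the subproblems. Define
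\[
I_b:=\sum_ib\cdot\nabla_z\Theta_b(z_i,g_i^b).
\]

\begin{lemma}\label{lem:local}
If $8\sqrt d\,\varepsilon/a\le t\le1$, then $I_b\le CD\bigl(t^{-1}\sum_{i=1}^m\chi_b(z_i)G_i+t\nu M_b\bigr)$.
\end{lemma}
\begin{proof}
If $b=0$, then $I_b=0$. If $B_b^5$ contains no sensor, then $g_i^b=0$ on $B_b^5$ and $\Theta_b(\cdot,0)=0$, so again $I_b=0$. We may thus assume $0<|b|\le2\sqrt dD$. Put $\beta=t/|b|$ and $\tau=\beta b$, and omit the index $b$. Let
\[
\theta^0:=\Theta(\cdot,0),\qquad u:=\theta^0-\theta\ge0 .
\]
By Lemma~\ref{lem:semi}, both functions satisfy the hypothesis of Lemma~\ref{lem:quad} with the constant $CM$.

Taylor's formula and Lemma~\ref{lem:semi}(i) give
\[
\beta I_b\le\sum_{i\in B^3}\bigl(\Theta(z_i,g_i)-\Theta(z_i-\tau,g_i)\bigr)+Ct^2\nu M .
\]
For an anchor in $B^3$, we have $g_i=0$, and its term equals $\partial_\tau\theta^0(z_i)$. For a sensor, \eqref{nash} gives $\Theta(z_i,g_i)\le\theta(z_i)+\chi(z_i)G_i$, while $\Theta(z_i-\tau,g_i)\ge\theta(z_i-\tau)$. Its term is therefore at most $\partial_\tau\theta^0(z_i)-\partial_\tau u(z_i)+\chi(z_i)G_i$. These differences vanish outside $B^3$. Let $\Omega'$ be the union of the sensor cells. Lemma~\ref{lem:quad}, together with $\int_{\R^d}\partial_\tau\theta^0=0$ and $\varepsilon\le t$, yields
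\begin{equation}\label{slide}
\beta I_b\le\sum_{i=1}^m\chi(z_i)G_i-\nu\Bigl(\int_{\Omega'}u-\int_{\Omega'-\tau}u\Bigr)+Ct^2\nu M .
\end{equation}

We claim that $(\Omega'-\tau)\cap B^2\subseteq\Omega'$. Let $y\in B^2$ lie in the cell of an anchor $k$, and let $y+\tau\in Q_j$. Then
\[
|z_j-(1+\beta)z_k|\le2\varepsilon+\beta|z_k-b|\le2\varepsilon+3\sqrt d\,\beta\le\beta aD,
\]
because $3\sqrt d\le aD/2$ and $2\varepsilon\le at/(4\sqrt d)\le\beta aD/2$. By \eqref{cone}, $j$ is an anchor, so $y+\tau\notin\Omega'$. This proves the claim.

Since $u\ge0$ is supported in $B^2$, the difference of integrals in \eqref{slide} is nonnegative. Dropping it and dividing by $\beta\ge t/(2\sqrt dD)$ completes the proof.
\end{proof}

We are now ready to prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\phi_i=\Phi(z_i,x_i)$ and $F_i=\nabla_y\Phi(z_i,x_i)$, so that $\sum_i\phi_i=2f\le C\cE$. Direct differentiation gives
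\[
z\cdot\nabla_zW+x\cdot\nabla_xW+2dW=\tfrac12K(z)\bigl(|x|^2-|z|^2\bigr)^2 .
\]
The gradient of $W$ is odd in $(z,x)$. Pairing $(i,j)$ with $(j,i)$ therefore gives
\[
\frac14\sum_{i,j}K(z_{ij})r_{ij}^2=\sum_i\bigl(z_i\cdot\nabla_z\Phi(z_i,x_i)+x_i\cdot F_i+d\phi_i\bigr).
\]
All these sums have finitely many nonzero terms. On the other hand,
\[
\nabla_z\Theta_b(z_i,g_i^b)=\phi_i\nabla\chi_b(z_i)+\chi_b(z_i)\bigl(\nabla_z\Phi(z_i,x_i)+R_b^\top F_i\bigr).
\]
Using \eqref{spline} and the fact that $v_i=0$ for anchors, we obtain the scaling identity
\begin{equation}\label{poho}
\frac14\sum_{i,j}K(z_{ij})r_{ij}^2=\sum_bI_b+\sum_{i=1}^mF_i\cdot v_i .
\end{equation}

Let $0<\kappa\le1$, and suppose that $\varepsilon D\le a\kappa/(8\sqrt d)$. Lemma~\ref{lem:local} with $t=\kappa/D$ and \eqref{frames} give
\begin{equation}\label{inner}
\sum_bI_b\le CD^2G/\kappa+C\kappa\,\cE .
\end{equation}
For a sensor, $F_i=\nabla\Phi_i(x_i)$. For every $h\in\R^d$,
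\begin{align*}
-G_i\le\Phi_i(x_i-h)-\Phi_i(x_i)&=-F_i\cdot h+|h|^2\sum_{j\ne i}J_{ij}r_{ij}+\frac12\sum_{j\ne i}J_{ij}\bigl(|h|^2-2x_{ij}\cdot h\bigr)^2\\
&\le-F_i\cdot h+C\bigl(\nu+\sqrt{\nu\phi_i}\bigr)|h|^2+C\nu|h|^4 .
\end{align*}
Here we used $|x_{ij}|^2\le1+r_{ij}$ on edges and the Cauchy--Schwarz inequality. Take $h=\sigma v_i$ with $\sigma=\kappa D^{-3}$, sum over the sensors, and divide by $\sigma$. By \eqref{frames} and the Cauchy--Schwarz inequality again,
\begin{equation}\label{outer}
\sum_{i=1}^mF_i\cdot v_i\le G/\sigma+C\bigl(\sigma D^3+\sigma D^{5/2}+\sigma^3D^5\bigr)\cE\le D^3G/\kappa+C\kappa\,\cE .
\end{equation}

Lemma~\ref{lem:pos} and \eqref{poho}--\eqref{outer} give $c\,\cE\le CD^3G/\kappa+C\kappa\cE$, with constants independent of $\kappa$. Fix $\kappa$ so that $C\kappa\le c/2$. The requirement on $\varepsilon D=\delta/\rho^2$ is then the hypothesis of the theorem, and $G\ge cD^{-3}\cE\ge cD^{-3}f$. Finally, \eqref{frames} gives $\sum_i|x_i-z_i|^2\le CD^3f/\nu$. Returning to the original unit of length gives \eqref{main}.
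\end{proof}

\begin{remark}\label{rem:bad}
Unique localizability alone does not imply the conclusion. In the plane, take three distinct collinear anchors and two sensors off their line, with all distances measured and unit weights. The mirror image of the sensors is a nondegenerate minimizer of $f$. At that point, each $\Phi_i$ has a unique and nondegenerate global minimizer, because the neighbors of each sensor affinely span the plane. Now move one anchor slightly off the line and update the distances. The network becomes uniquely localizable. By the implicit function theorem, a stationary point persists near the mirror image. Each $\Phi_i$ remains coercive, with a unique global minimizer that is its only nearby stationary point. This configuration is therefore a Nash equilibrium with $f>0$.
\end{remark}

\subsection{Relationship to uniqueness theorems in elasticity}
Identity~\eqref{poho} is a discrete identity of Pohozaev type. Informally, regard a configuration as a map $z\mapsto x(z)$ that equals the identity outside $\Omega$. For $\lambda<1$, the map $z\mapsto\lambda x(z/\lambda)$ has the same defects on a smaller scale, and it respects the anchors because $\Omega$ is star-shaped. Knops and Stuart \cite{KS} used this structure to prove uniqueness of smooth elastic equilibria with affine boundary values. Ros-Oton and Serra \cite{RS} used dilations for nonlocal equations, under a monotonicity condition on the kernel analogous to $K\ge0$.

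Two difficulties separate SNL from those settings. First, a kernel with bounded range cannot satisfy $K\ge0$. Lemma~\ref{lem:rigid} controls the negative part, and it relies on the points $x_i$ lying in $\R^d$. Thus the proof makes use of the rank constraint. Second, a configuration has no smoothness, and a dilation is not an admissible perturbation of finitely many nodes. Lemma~\ref{lem:local} supplies a substitute: a sensor that minimizes globally does at least as well as it would by copying the displacement of a nearby node, however different that displacement is from its own.

\section{Unweighted, sparse, and noisy networks}\label{sec:ext}
In this section, $f^w$, $\Phi_i^w$, and $G^w$ refer to general weights $w$ on $E$. Symbols without a superscript still refer to the weights \eqref{weights}.

\subsection{Unweighted and sparse networks}
The decay in \eqref{weights} can be placed in the probability that a link is used. This describes links that fail more often at long range, and it can also be arranged by discarding measurements.

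\begin{theorem}\label{thm:sparse}
Under the conditions of Theorem~\ref{thm:main}, and after a change of the constants, \eqref{main} and Corollary~\ref{cor:conv} hold for $f^w$ and $G^w$ in each of the following cases.
\begin{enumerate}[\rm(a)]
\item The weights are nonnegative and $|w_{ij}-J_{ij}|\le c\rho^3$ for all $ij\in E$.
\item Each $ij\in E$ is kept independently with probability $\pi J_{ij}$, where $\pi\le1$ and $\pi N\rho^d\ge C\rho^{-12}\log N$. The kept edges have the common weight $1/\pi$, and the others have weight zero. In this case, the conclusion holds with probability at least $1-1/N$, simultaneously for all $X$.
\end{enumerate}
\end{theorem}

A common weight does not affect Algorithm~\ref{alg}. Case~(b) therefore concerns the unweighted rank-constrained problem of \cite{NN} on the kept edges. For fixed $\rho$ and the smallest admissible $\pi$, the degrees are $O(\log N)$. The random rule then reduces the expected objective value by a factor $\epsilon$ with $O(N\log(1/\epsilon))$ updates, each involving $O(\log N)$ neighbors.

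\begin{proof}
We use the normalization of Subsection~\ref{subsec:analysis}. Let $\Delta$ be the symmetric $N\times N$ matrix with entries $w_{ij}-J_{ij}$ on $E$ and zero elsewhere, and let $\|\Delta\|_q$ be its operator norm on $\ell^q$. Let $\mathcal F$ consist of the vectors
\[
\bigl(\chi_b(z_i)P(z_i-b)\bigr)_{i=1}^N\quad\text{and}\quad\bigl(\mathbf 1_{B_b^3}(z_i)P(z_i-b)\bigr)_{i=1}^N,
\]
where $b\in\Z^d$ and $P$ is a monomial of degree at most two. This family does not depend on $X$. It has at most $CN$ nonzero members, with bounded entries. We first show that the conclusion follows from
\begin{equation}\label{disc}
\|\Delta\|_q\le\kappa\nu\quad(4/3\le q\le4),\qquad\|\Delta\varphi\|_\infty\le\kappa\nu\quad(\varphi\in\mathcal F),
\end{equation}
where $\kappa$ is a sufficiently small multiple of $D^{-3}$.

Fix $X$. Either let $y_i=x_i$ for all $i$, or let $y_i$ minimize $\Phi_i$ for each sensor and $y_i=x_i$ for each anchor. We claim that in both cases
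\begin{equation}\label{pert}
\Bigl|\sum_{i,j}\Delta_{ij}\bigl(|y_i-x_j|^2-|z_{ij}|^2\bigr)^2\Bigr|\le C\kappa f .
\end{equation}
Insert $1=\sum_b\chi_b(z_i)$ and fix $b$. Put $g_i'=y_i-T_bz_i$ and $g_j=g_j^b$. By Lemma~\ref{lem:semi}(ii), $\sum_{i\in B_b^2}H(g_i')\le CM_b$. Only $j\in B_b^3$ contribute. The expression
\[
\chi_b(z_i)\mathbf 1_{B_b^3}(z_j)\bigl(2R_bz_{ij}\cdot(g_i'-g_j)+|g_i'-g_j|^2\bigr)^2
\]
is a combination, with bounded coefficients, of boundedly many products $\alpha_i\beta_j$. Here $\alpha$ is a member of $\mathcal F$ multiplied entrywise by a monomial of degree $k$ in $g_i'$, $\beta$ is a member of $\mathcal F$ multiplied entrywise by a monomial of degree $l$ in $g_j$, and $2\le k+l\le4$. In this range, $|g|^{k+l}\le H(g)$. If $k,l\ge1$, H\"older's inequality gives
\[
|\alpha^\top\Delta\beta|\le\kappa\nu\,\|\alpha\|_{(k+l)/k}\,\|\beta\|_{(k+l)/l}\le C\kappa\nu M_b .
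\]
If $l=0$, then $|\alpha^\top\Delta\beta|\le\|\alpha\|_1\|\Delta\beta\|_\infty\le C\kappa\nu M_b$, and the case $k=0$ is symmetric. Summing over $b$ and using \eqref{frames} proves \eqref{pert}.

It follows that $|f^w-f|\le C\kappa f$. With the second choice of $y$, we also obtain
\[
G^w\ge\sum_{i=1}^m\bigl(\Phi_i^w(x_i)-\Phi_i^w(y_i)\bigr)\ge G-C\kappa f .
\]
Thus \eqref{main} carries over to $w$, and so does Corollary~\ref{cor:conv}.

It remains to verify \eqref{disc}. In case~(a), every absolute row sum and column sum of $\Delta$ is at most $Cc\rho^3\nu$, which implies \eqref{disc} when $c$ is small.

In case~(b), put $\mu=\log N/(\pi\nu)\le1$. The entries of $\Delta$ above the diagonal are independent and centered, and they are bounded by $1/\pi$. Their variances sum to at most $C\nu/\pi$ in each row. We use the Bernstein inequality \cite[Theorem~1.4]{Tropp}: independent centered symmetric $k\times k$ matrices $Y_e$ with $\|Y_e\|_2\le M$ and $\|\sum\mathbb EY_e^2\|_2\le V$ satisfy
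\[
\mathbb P\Bigl(\bigl\|\textstyle\sum Y_e\bigr\|_2\ge s\Bigr)\le2k\exp\Bigl(-\frac{s^2/2}{V+Ms/3}\Bigr).
\]
Apply it to $\Delta$, and with $k=1$ to the row sums of $\Delta$ and the entries of $\Delta\varphi$. Note also that $|\Delta_{ij}|\le\Delta_{ij}+2J_{ij}$. By a union bound, with probability at least $1-1/N$,
\[
\|\Delta\|_2\le C\nu\mu^{1/2},\qquad\|\Delta\|_1=\|\Delta\|_\infty\le C\nu,\qquad\max_{\varphi\in\mathcal F}\|\Delta\varphi\|_\infty\le C\nu\mu^{1/2}.
\]
The Riesz--Thorin theorem gives $\|\Delta\|_q\le C\nu\mu^{1/4}$ for $4/3\le q\le4$. The condition on $\pi$ makes $\mu^{1/4}$ a small multiple of $\rho^3$, so \eqref{disc} holds.
\end{proof}

\subsection{Measurement errors}
Suppose that $d_{ij}^2$ is replaced by $d_{ij}^2+\xi_{ij}$, where the errors $\xi_{ij}$ are arbitrary. Let $\tilde f$ and $\tilde G$ be the resulting objective function and gap, with weights $w$. The value of $\tilde f$ at the true positions is $\Xi:=\frac12\sum_{ij\in E}w_{ij}\xi_{ij}^2$.

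\begin{theorem}\label{thm:noise}
Suppose that $G^w\ge\lambda f^w$ everywhere, with $0<\lambda\le1$; in Theorems~\ref{thm:main} and~\ref{thm:sparse}, $\lambda=c\rho^3$. Then every Nash equilibrium $X$ of $\tilde f$ satisfies $f^w(X)\le64\,\Xi/\lambda^2$. Moreover, from every initial point, Algorithm~\ref{alg} applied to $\tilde f$ satisfies
\[
\mathbb E\tilde f(X^{(p)})\le\Bigl(1-\frac{\lambda}{4m}\Bigr)^p\tilde f(X^{(0)})+\frac{130\,\Xi}{\lambda^2}.
\]
\end{theorem}
\begin{proof}
Let $\Xi_i=\frac12\sum_jw_{ij}\xi_{ij}^2$. Up to a constant, the errors change $\Phi_i^w(y)$ by $-\sum_jw_{ij}\xi_{ij}(|y-x_j|^2-d_{ij}^2)$, whose absolute value is at most $2\sqrt{\Xi_i\Phi_i^w(y)}$. Evaluating at $x_i$ and at a minimizer of $\Phi_i^w$ gives $\tilde G_i\ge G_i^w-4\sqrt{\Xi_i\Phi_i^w(x_i)}$. Hence
\[
\tilde G\ge\lambda f^w-8\sqrt{\Xi f^w}\ge\frac\lambda2f^w-\frac{32\,\Xi}\lambda ,
\]
which proves the first claim. Since $\tilde f\le2f^w+2\Xi$, we obtain $\tilde G\ge\frac\lambda4(\tilde f-130\,\Xi/\lambda^2)$. Each update lowers $\tilde f$ by at least $\tilde G/m$ in expectation, and the second claim follows by induction.
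\end{proof}

Because $f^w\le2\tilde f+2\Xi$, the second inequality in \eqref{main} converts both statements into bounds on the position error. Theorem~\ref{thm:sparse}(a) also allows the weights \eqref{weights} to be computed from the noisy distances, provided that each distance is accurate to within $c\rho^4$.

\section{Conclusion}\label{sec:concl}
We showed that block coordinate descent solves the rank-constrained SNL problem from every initial point on dense range-limited networks that are surrounded by anchors, provided that long edges are suitably downweighted or thinned. The true configuration is the only Nash equilibrium, the convergence is linear, and the guarantee persists under random sparsification and measurement errors.

Three questions remain. First, the constants, including $L_0$, are not explicit, and we do not know whether the condition $\delta\le c\rho^2$ or the rate $\rho^3$ is optimal. We have not tested the method numerically. Second, the proof does not cover equal weights on all pairs within range, or anchors scattered inside the region. Finally, we treated the random and greedy rules with exact subproblems. The cyclic rule and the two-factor method of \cite{NN}, whose limits are only known to be stationary, require further arguments.

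\begin{thebibliography}{99}\small
\bibitem{ADLP} Alicandro, R., Dal Maso, G., Lazzaroni, G., Palombaro, M.: Derivation of a linearised elasticity model from singularly perturbed multiwell energy functionals. Arch. Ration. Mech. Anal. 230 (2018)
\bibitem{AGY} Aspnes, J., Goldenberg, D., Yang, Y.R.: On the computational complexity of sensor network localization. In: ALGOSENSORS (2004)
\bibitem{BSL} Beck, A., Stoica, P., Li, J.: Exact and approximate solutions of source localization problems. IEEE Trans. Signal Process. 56 (2008)
\bibitem{BY} Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. In: IPSN (2004)
\bibitem{CS} Conti, S., Schweizer, B.: Rigidity and Gamma convergence for solid-solid phase transitions with $SO(2)$ invariance. Comm. Pure Appl. Math. 59 (2006)
\bibitem{CPH} Costa, J.A., Patwari, N., Hero, A.O.: Distributed weighted-multidimensional scaling for node localization in sensor networks. ACM Trans. Sens. Netw. 2 (2006)
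\bibitem{Cri} Criscitiello, C.: Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799 (2026)
\bibitem{CMRB} Criscitiello, C., McRae, A.D., Rebjock, Q., Boumal, N.: Sensor network localization has a benign landscape after low-dimensional relaxation. Math. Program. (2026), arXiv:2507.15662
\bibitem{FJM} Friesecke, G., James, R.D., M\"uller, S.: A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. Comm. Pure Appl. Math. 55 (2002)
\bibitem{GTS} Garc\'ia Trillos, N., Slep\v{c}ev, D.: On the rate of convergence of empirical measures in $\infty$-transportation distance. Canad. J. Math. 67 (2015)
\bibitem{KKM} Khan, U.A., Kar, S., Moura, J.M.F.: Distributed sensor localization in random environments using minimal number of anchor nodes. IEEE Trans. Signal Process. 57 (2009)
\bibitem{KS} Knops, R.J., Stuart, C.A.: Quasiconvexity and uniqueness of equilibrium solutions in nonlinear elasticity. Arch. Ration. Mech. Anal. 86 (1984)
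\bibitem{NN} Nishijima, M., Nakata, K.: A block coordinate descent method for sensor network localization. Optim. Lett. 16 (2022), arXiv:2010.01287
\bibitem{PBDT} Priyantha, N.B., Balakrishnan, H., Demaine, E., Teller, S.: Anchor-free distributed localization in sensor networks. Tech. Rep. 892, MIT Laboratory for Computer Science (2003)
\bibitem{RS} Ros-Oton, X., Serra, J.: Nonexistence results for nonlocal equations with critical and supercritical nonlinearities. Comm. Partial Differential Equations 40 (2015)
\bibitem{SHCJ} Shi, Q., He, C., Chen, H., Jiang, L.: Distributed wireless sensor network localization via sequential greedy optimization algorithm. IEEE Trans. Signal Process. 58 (2010)
\bibitem{SY} So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. 109 (2007)
\bibitem{Song} Song, M., Gon\c{c}alves, D.S., Jung, W.L., Lavor, C., Mucherino, A., Wolkowicz, H.: On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. Linear Algebra Appl. 727 (2025)
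\bibitem{Tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
\bibitem{Tu} Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., Recht, B.: Low-rank solutions of linear matrix equations via Procrustes flow. In: ICML (2016), arXiv:1507.03566
\bibitem{Xu1} Xu, G., Chen, G., Hong, Y., Fidan, B., Parisini, T., Johansson, K.H.: Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation. arXiv:2401.02471 (2024)
\bibitem{Xu2} Xu, G., Chen, G., Fidan, B., Hong, Y., Qi, H., Parisini, T., Johansson, K.H.: A multi-player potential game approach for sensor network localization with noisy measurements. arXiv:2407.04608 (2024)
\bibitem{YZ} Yan, L., Zhao, H.: One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531 (2026)
\end{thebibliography}
\end{document}
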